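# Exact Step-Size Threshold and Convergence Rate of Push-DIGing with Time-Varying Directed Graphs and Uncoordinated Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Push-DIGing algorithm in the form considered by Lü and Li, in which agents with different step-sizes minimize an average of convex functions over time-varying directed graphs. Their theorem requires the step-sizes to be small and almost equal. We remove the second requirement and determine the first exactly. Let $\ell$ be the smoothness constant relative to the push-sum weights, and let $\tau\ge 1/2$ bound the sum of the contraction factors of the network. Geometrical convergence holds whenever the largest step-size is below $1/(2\ell\tau^2)$ and the average step-size stays away from zero. Individual step-sizes may vanish or vary in time, and only the global objective has to be strongly convex. At the threshold, even a common constant step-size can fail. For strongly convex local functions and a given one-step contraction factor, we also find the exact worst-case rate over all step-sizes in a given interval. It equals the worst-case rate of a common step-size on a fixed undirected graph.

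**Keywords:** Distributed optimization, time-varying directed graphs, uncoordinated step-sizes, gradient tracking, exact worst-case rate

## I. INTRODUCTION

Many tasks in sensor networks, resource allocation and learning ask a group of agents to minimize a sum of private functions by exchanging messages with their neighbors. When the links are one-way and change over time, it is difficult for the agents to agree on a step-size. It is therefore natural to ask how much is lost when they do not agree.

Xu et al. [2] combined gradient tracking with uncoordinated step-sizes on a fixed network. Nedić, Olshevsky and Shi [3] introduced Push-DIGing and proved geometrical convergence on time-varying directed graphs with a common step-size. With Uribe [4], they allowed nearly equal step-sizes on a fixed graph. Lü and Li [1] brought the two settings together for an adapt-then-combine version of Push-DIGing. Their Theorem 4.1 bounds the largest step-size by a quantity of order at most $1/(\hat LN\sqrt\kappa)$, where $\hat L$ is the largest smoothness constant, $N$ the number of agents and $\kappa$ the condition number. It also requires $k_D=\alpha_{\max}/\alpha_{\min}$ to be $1+O(1/\kappa)$.

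Later work enlarged the sufficient conditions in several directions. On fixed directed graphs, FROST [5] and Push-Pull [6] admit small step-sizes of arbitrary ratio. On time-varying directed graphs, geometrical convergence for sufficiently small step-sizes is known for SONATA [7] and for AB/Push-Pull and its momentum variants [8], [9]. Malaspina et al. [10] treated step-sizes that vary with both agent and time on weight-balanced graphs, again with $k_D=1+O(1/\kappa)$. The closest exact result is due to Tian, Chai and Xu [11]. They found the optimal worst-case rate of adapt-then-combine gradient tracking for a fixed undirected graph, a common constant step-size and strongly convex local functions. Their proof diagonalizes the mixing matrix, which does not decouple the iteration when the graph changes or the step-sizes differ.

This paper gives exact results for the algorithm of [1], with no change to the algorithm. The contributions are as follows. (i) We prove geometrical convergence under the single upper bound $\alpha_{\max}<1/(2\ell\tau^2)$, with no restriction on $k_D$ and under weaker assumptions than those of [1]. The rate is optimal for the algorithm up to an absolute constant. (ii) For strongly convex local functions we obtain the exact worst-case rate. This extends the adapt-then-combine result of [11] to time-varying unbalanced directed graphs and to arbitrary uncoordinated, time-varying step-sizes. (iii) We show that the threshold is attained for every mixing time and every degree of imbalance. Exactness is always meant in the worst case over a class of networks and objectives.

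Section II describes the problem and the network. Section III presents the algorithm and the supporting lemmas. The main results are proved in Section IV and illustrated in Section V. Section VI concludes, and the Appendix contains the longer proofs of the lemmas.

## II. PROBLEM FORMULATION AND ASSUMPTIONS

*A. Notations*

A stacked vector is $z=(z_1,\dots,z_N)$ with $z_i\in\mathbb R^n$, and $N\times N$ matrices act on it blockwise. The vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean or spectral norm. For $0\le\mu<L$ define the quadratic form

$$E_{\mu,L}(q,\gamma)=\frac\mu2\|q\|^2+\frac{\|\gamma-\mu q\|^2}{2(L-\mu)}=\frac{\|\gamma\|^2}{2L}+\frac{\mu L}{2(L-\mu)}\Big\|q-\frac\gamma L\Big\|^2 .\tag{1}$$

The two expressions show that it is nonincreasing in $L$ and nondecreasing in $\mu$. Every $\mu$-strongly convex function $\phi$ with $L$-Lipschitz gradient satisfies [12]

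$$\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\ge E_{\mu,L}\big(x-y,\nabla\phi(x)-\nabla\phi(y)\big).\tag{2}$$

We also use the elementary inequality

$$\frac{\|x\|^2}{c}+\frac{\|y\|^2}{d}\ge\frac{\|x\pm y\|^2}{c+d},\qquad c,d>0.\tag{3}$$

*B. Problem formulation*

The agents seek to solve

$$\min_{x\in\mathbb R^n}f(x)=\frac1N\sum_{i=1}^Nf_i(x),\tag{4}$$

where only agent $i$ knows $f_i$. We write $x^*$ for the minimizer, $f^*=f(x^*)$, and $\nabla F(x)=(\nabla f_1(x_1),\dots,\nabla f_N(x_N))$.

*C. Communication model*

Communication at time $k$ is described by a nonnegative column stochastic matrix $A(k)$. For $i\ne j$, the entry $A_{ij}(k)$ can be positive only if $j$ sends to $i$. The push-sum weights and the normalized matrices are

$$s(0)=\mathbf 1,\quad s(k+1)=A(k)s(k),\quad S(k)=\operatorname{diag}s(k),\quad R(k)=S(k+1)^{-1}A(k)S(k).$$

Note that $\sum_is_i(k)=N$. For stacked vectors belonging to time $k$, we use the weighted inner product, mean and deviation

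$$\langle z,z'\rangle_k=\frac1N\sum_is_i(k)\langle z_i,z_i'\rangle,\qquad \bar z=\frac1N\sum_is_i(k)z_i,\qquad \breve z=z-\mathbf 1\bar z .$$

The associated norm is $\|\cdot\|_k$, and $\langle z,z'\rangle_k=\langle\bar z,\bar z'\rangle+\langle\breve z,\breve z'\rangle_k$.

Since $R(k)\mathbf 1=\mathbf 1$ and $s(k+1)^TR(k)=s(k)^T$, the matrix $R(k)$ preserves the weighted mean. By Jensen's inequality, $\|R(k)z\|_{k+1}\le\|z\|_k$. Define

$$\rho_t=\sup_{k\ge0}\ \sup_{\bar z=0,\ \|z\|_k\le1}\|R(k+t-1)\cdots R(k)z\|_{k+t},\qquad \Gamma(\lambda)=\sum_{t\ge1}\rho_t\lambda^{-t}.\tag{5}$$

With $\rho_0=1$, we have $\rho_t\le1$ and $\rho_{t+j}\le\rho_t\rho_j$. For a fixed symmetric matrix whose second largest eigenvalue modulus is $\rho<1$, we get $\rho_t=\rho^t$ and $\Gamma(1)=\rho/(1-\rho)$.

**Assumption 2.1:** $\sigma:=\inf_{i,k}s_i(k)>0$ and $\Gamma(1)<\infty$.

**Assumption 2.2:** Each $f_i$ is convex with $L_i$-Lipschitz gradient, $L_i>0$, and $f$ is $\mu$-strongly convex with $\mu>0$.

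Throughout, $\ell$ and $\tau$ are any numbers such that

$$L_i\le\ell\,s_i(k)\ \text{ for all }i,k,\qquad \tau\ge\max\{1/2,\Gamma(1)\}.\tag{6}$$

One may always take $\ell=\hat L/\sigma$, where $\hat L=\max_iL_i$. Averaging the first inequality over $i$ gives $\mu\le\ell$. The next assumption is needed only for the exact rate.

**Assumption 2.3:** Each $f_i$ is $\mu_i$-strongly convex, and $m>0$ satisfies $\mu_i\ge m\,s_i(k)$ for all $i,k$.

**Remark 2.1:** The assumptions of [1] imply Assumption 2.1, by Lemma 3.1 below. They also imply Assumption 2.2, with $\mu$ equal to the average of the local strong convexity constants.

## III. OPTIMIZATION ALGORITHM

*A. The Push-DIGing algorithm*

Agent $i$ uses a step-size $\alpha_i(k)\ge0$, and $D(k)=\operatorname{diag}(\alpha_1(k),\dots,\alpha_N(k))$. From an arbitrary $p(0)=x(0)$ and $y(0)=\nabla F(x(0))$, the agents compute

$$\begin{aligned}p(k+1)&=A(k)\big(p(k)-D(k)y(k)\big),\\ x(k+1)&=S(k+1)^{-1}p(k+1),\\ y(k+1)&=A(k)\big(y(k)+\nabla F(x(k+1))-\nabla F(x(k))\big).\end{aligned}\tag{7}$$

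For constant $D$ this is algorithm (3) of [1]. Put

$$h(k)=S(k)^{-1}y(k),\quad u(k)=D(k)h(k),\quad w(k)=S(k)^{-1}\big(\nabla F(x(k+1))-\nabla F(x(k))\big).$$

Then $x(k+1)=R(k)(x(k)-u(k))$ and $h(k+1)=R(k)(h(k)+w(k))$. Separating means and deviations gives

$$\begin{aligned}\bar x(k+1)&=\bar x(k)-\bar u(k),&\breve x(k+1)&=R(k)\big(\breve x(k)-\breve u(k)\big),\\ \bar h(k+1)&=\bar h(k)+\bar w(k),&\breve h(k+1)&=R(k)\big(\breve h(k)+\breve w(k)\big).\end{aligned}\tag{8}$$

By induction, $\bar h(k)=\frac1N\sum_i\nabla f_i(x_i(k))$. The average step-size is $\bar\alpha(k)=\frac1N\sum_is_i(k)\alpha_i(k)$.

**Lemma 3.1:** Let $N\ge2$. Suppose, as in [1], that the union of the graphs over each block $\{jB_0,\dots,(j+1)B_0-1\}$ is strongly connected, and that each agent gives equal weights to itself and its out-neighbors. With $B=NB_0$, we have $\sigma\ge N^{1-B}$ and $\Gamma(1)\le2BN^{B-1}$.

**Proof:** The proof is in the Appendix.

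*B. The gain of the network*

As in the small gain arguments of [1], [3], we measure sequences with growing weights, but we use sums of squares in place of maxima. For positive weights $\omega_k$, let

$$\|z\|_{\omega,K}^2=\sum_{k=0}^K\omega_k^2\|z(k)\|_k^2 .$$

For a sequence in $\mathbb R^n$, the Euclidean norm replaces $\|\cdot\|_k$.

**Lemma 3.2:** Let $0<\lambda\le1$.

(i) Suppose that $\Gamma(\lambda)<\infty$, $\omega_{k+1}\le\omega_k/\lambda$ and $z(k+1)=R(k)(z(k)+d(k))$, where $z(0)$ and all $d(k)$ have mean zero. Then

$$\|z\|_{\omega,K}\le\Gamma(\lambda)\|d\|_{\omega,K}+(1+\Gamma(\lambda))\,\omega_0\|z(0)\|_0 .$$

(ii) If $(1-\lambda)(1+\tau)<1$, then $\Gamma(\lambda)\le\tau/\big(1-(1-\lambda)(1+\tau)\big)$.

**Proof:** We have $\|z(k)\|_k\le\rho_k\|z(0)\|_0+\sum_{t<k}\rho_{k-t}\|d(t)\|_t$. Multiply by $\omega_k$, use $\omega_k\le\lambda^{-(k-t)}\omega_t$, and apply Young's convolution inequality. This proves (i).

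For (ii), let $\Gamma_T$ be the sum of the first $T$ terms of $\Gamma(\lambda)$. We have $\lambda^{-t}=1+(1-\lambda)\sum_{j=1}^t\lambda^{-j}$ and $\sum_{t\ge j}\rho_t\le(1+\tau)\rho_j$. Hence $\Gamma_T\le\tau+(1-\lambda)(1+\tau)\Gamma_T$. Rearrange and let $T\to\infty$. ∎

*C. Supporting lemmas*

The first Lyapunov function is built from the averaged local linearizations, a device used for accelerated gradient tracking in [13], [14]:

$$M_k(z)=\frac1N\sum_i\big[f_i(x_i(k))+\langle\nabla f_i(x_i(k)),z-x_i(k)\rangle\big]-f^*,\qquad\Psi_k=M_k(\bar x(k)).$$

By convexity, $\Psi_k\le f(\bar x(k))-f^*$, with equality if $\breve x(k)=0$. To obtain the exact constant, we measure errors from the midpoints of consecutive means. Define

$$g(k)=\bar h(k)+\tfrac12\bar w(k),\qquad\zeta(k)=\breve x(k)+\tfrac12\mathbf 1\bar u(k),\qquad e(k)=\breve h(k)-\tfrac12\mathbf 1\bar w(k).$$

An omitted time argument is always $k$.

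**Lemma 3.3:** Let Assumptions 2.1 and 2.2 hold, and let $0\le\alpha_i(k)\le a$ with $a>0$. Then

$$\Psi_{k+1}-\Psi_k\le-\frac{\bar\alpha(k)}2\|g\|^2-\frac{\|u\|_k^2}{2a}+\ell\|\zeta\|_k^2-\frac{\|w\|_k^2}{4\ell}+\frac a2\|e\|_k^2,\tag{9}$$

$$\Psi_{k+1}+\Psi_k\le\frac2\mu\|g\|^2+\frac\ell2\Big(\|\breve x(k)\|_k^2+\|\breve x(k+1)\|_{k+1}^2+\|\bar u\|^2\Big)+\frac{\|w\|_k^2}{4\ell}.\tag{10}$$

**Proof:** The proof is in the Appendix.

The exact rate requires a second Lyapunov function. Put $q_i(k)=x_i(k)-x^*$ and $\gamma_i(k)=\nabla f_i(x_i(k))-\nabla f_i(x^*)$, and define

$$\Phi_i(k)=f_i(x^*)-f_i(x_i(k))+\langle\nabla f_i(x_i(k)),q_i(k)\rangle,\qquad E_i(k)=E_{\mu_i,L_i}(q_i(k),\gamma_i(k)),$$

$$\Theta_k=\frac1N\sum_i\big[\Phi_i(k)-(1-\lambda)E_i(k)\big],\qquad V_k=\lambda\langle\bar q(k),\bar h(k)\rangle-\Theta_k .$$

**Lemma 3.4:** Let Assumptions 2.1–2.3 hold with $\mu_i<L_i$ for all $i$, so that $m<\ell$. Let $b\le\alpha_i(k)\le a$ with $0<b<a$. Suppose that $\lambda=1-mb\in(0,1)$ and $a\ell\le1+\lambda$. Then

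$$\lambda^{-2}V_{k+1}-V_k\le-Q_k,\qquad Q_k:=\frac{\|\breve u\|_k^2}a-\langle\breve u,\breve h\rangle_k+\langle\breve x,\breve w\rangle_k+\frac{\|\breve w\|_k^2}{(1+\lambda)\ell}.\tag{11}$$

Moreover, if $\breve x(k)=0$, then $V_k\ge\frac14m\lambda^2\|\bar q(k)\|^2$.

**Proof:** The proof is in the Appendix.

**Remark 3.1 (closing a run):** The functions $\Psi_k$ and $V_k$ may be negative away from consensus. For the analysis only, we fix $K$ and replace $A(K)$ by $\frac1Ns(K)\mathbf 1^T$. This leaves $x(k)$ and $h(k)$ for $k\le K$ unchanged, and by (8) it also leaves $\bar x(K+1)$ unchanged. It gives $s(K+1)=s(K)$ and $\breve x(K+1)=0$. We call the result the run closed at $K$.

Lemmas 3.3 and 3.4 apply to the closed run, because their proofs use only column stochasticity and the bounds relating $L_i$ and $\mu_i$ to the weights. Lemma 3.2(i) applies because it involves only $A(0),\dots,A(K-1)$.

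## IV. MAIN RESULTS

The first theorem replaces Theorem 4.1 of [1].

**Theorem 4.1:** Let Assumptions 2.1 and 2.2 hold. Let the step-sizes be arbitrary numbers $\alpha_i(k)\in[0,a]$, where

$$0<\theta:=2a\ell\tau^2<1 .$$

Then, for every $k\ge0$,

$$\|x(k)-\mathbf 1x^*\|_k^2\le\frac{7C_0}{\mu(1-\theta)}\exp\Big(-2\sum_{t<k}\varepsilon_t\Big),\qquad\varepsilon_t=\min\Big\{\frac{\mu\bar\alpha(t)}4,\frac{1-\theta}{20\tau}\Big\},\tag{12}$$

where

$$C_0=f(\bar x(0))-f^*+\frac{40\tau^2}{1-\theta}\Big(2\ell\|\breve x(0)\|_0^2+a\|\breve h(0)\|_0^2\Big).$$

In particular, the iterates converge to $\mathbf 1x^*$ if $\sum_k\bar\alpha(k)=\infty$, and they converge geometrically if $\inf_k\bar\alpha(k)>0$. Constant nonnegative step-sizes give geometrical convergence whenever $0<\alpha_{\max}<1/(2\ell\tau^2)$.

**Proof:** Put $\nu=1-\theta$, $\varepsilon=\nu/(20\tau)\le\nu/10$, $\chi=1+2\varepsilon$ and $\tau'=\tau/(1-\varepsilon(1+\tau))$. Since $1+\tau\le3\tau$,

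$$\chi\tau'^2\le\frac{\tau^2}{(1-\nu/5)(1-3\nu/20)^2}\le\frac{\tau^2}{1-\nu/2}.$$

Consequently,

$$\chi\tau'^2\le2\tau^2,\qquad 2a\chi\ell\tau'^2\le\frac{1-\nu}{1-\nu/2}\le(1-\nu/4)^2.\tag{13}$$

Define

$$\pi_k=\prod_{t<k}\frac{1+\varepsilon_t}{1-\varepsilon_t}\ge\exp\Big(2\sum_{t<k}\varepsilon_t\Big),\qquad\omega_k^2=\frac{\pi_k}{1-\varepsilon_k}=\frac{\pi_{k+1}}{1+\varepsilon_k}.$$

Then $\omega_k\le\omega_{k+1}\le\omega_k/(1-\varepsilon)$ and $\omega_0^2\le10/9$.

Consider the run closed at $K$. Add $\varepsilon_k$ times (10) to (9). The coefficient of $\|g\|^2$ is nonpositive, so that term can be dropped. Multiply by $\omega_k^2$ and sum over $0\le k\le K$. The left side telescopes to $\pi_{K+1}\Psi_{K+1}-\Psi_0$.

The weights are nondecreasing and $\breve x(K+1)=0$. Hence the weighted sum of the middle terms of (10) is at most $\ell\|\breve x\|_{\omega,K}^2+\frac\ell2\|\bar u\|_{\omega,K}^2\le2\ell\|\zeta\|_{\omega,K}^2$. Using $\varepsilon_k\le\varepsilon$ and $1-\varepsilon\ge1/\chi$, we obtain

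$$\pi_{K+1}\Psi_{K+1}-\Psi_0\le-U^2+\chi\ell\|\zeta\|_{\omega,K}^2-W^2+\frac a2\|e\|_{\omega,K}^2,\tag{14}$$

where $U^2=\|u\|_{\omega,K}^2/(2a)$ and $W^2=\|w\|_{\omega,K}^2/(4\chi\ell)$.

Lemma 3.2 with $\lambda=1-\varepsilon$, applied to (8), gives $\|\breve x\|_{\omega,K}\le\tau'\|\breve u\|_{\omega,K}+3\tau'\omega_0\|\breve x(0)\|_0$. Also, $\|\zeta\|_{\omega,K}^2=\|\breve x\|_{\omega,K}^2+\frac14\|\bar u\|_{\omega,K}^2$ and $\frac12\le\tau'$. The triangle inequality in the plane gives the first of the following bounds, and the same argument gives the second:

$$\|\zeta\|_{\omega,K}\le\tau'\|u\|_{\omega,K}+3\tau'\omega_0\|\breve x(0)\|_0,\qquad\|e\|_{\omega,K}\le\tau'\|w\|_{\omega,K}+3\tau'\omega_0\|\breve h(0)\|_0 .$$

Now use (13) and the convexity inequality $((1-\frac\nu4)c+d)^2\le(1-\frac\nu4)c^2+\frac4\nu d^2$ to get

$$\begin{aligned}\chi\ell\|\zeta\|_{\omega,K}^2&\le\Big(1-\frac\nu4\Big)U^2+\frac{80\tau^2\ell}\nu\|\breve x(0)\|_0^2,\\ \frac a2\|e\|_{\omega,K}^2&\le\Big(1-\frac\nu4\Big)W^2+\frac{40\tau^2a}\nu\|\breve h(0)\|_0^2 .\end{aligned}\tag{15}$$

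In the closed run, $\Psi_{K+1}=f(\bar x(K+1))-f^*$. Substituting (15) into (14) yields

$$\pi_{K+1}\big(f(\bar x(K+1))-f^*\big)+\frac\nu4(U^2+W^2)\le C_0 .$$

Thus $U^2\le4C_0/\nu$, and (15) gives $\pi_K\ell\|\breve x(K)\|_K^2\le5C_0/\nu$.

Closing the run changes neither $\bar x(K+1)$ nor $\breve x(K)$, and $K$ is arbitrary. Since also $f(\bar x(0))-f^*\le C_0$, the original run satisfies

$$\pi_k\|\bar x(k)-x^*\|^2\le\frac{2C_0}\mu,\qquad\pi_k\|\breve x(k)\|_k^2\le\frac{5C_0}{\nu\ell}$$

for all $k$. Adding these bounds and using $\mu\le\ell$ proves (12). For constant step-sizes, $\bar\alpha(k)\ge\max\{\alpha_{\min},\frac\sigma N\sum_i\alpha_i\}>0$. ∎

**Remark 4.1:** The step-size condition contains neither $k_D$ nor $\mu$, and $N$ enters only through $\ell$ and $\tau$. The proof treats one trajectory at a time, so the step-sizes may be chosen adaptively.

We use no result of [1]. Its analysis requires $\sup_k\|JR(k)\|<1$, where $J=\frac1N\mathbf 1\mathbf 1^T$. Since $JR(k)\mathbf 1=\mathbf 1$, that condition cannot hold as printed. Theorem 4.1 therefore also supplies a proof of the convergence asserted there.

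**Theorem 4.2:** Let Assumptions 2.1–2.3 hold, and let the step-sizes be arbitrary numbers $\alpha_i(k)\in[b,a]$ with $b>0$. If $\lambda\in(0,1)$ satisfies

$$\lambda>1-mb,\qquad\lambda\ge a\ell-1,\qquad a\ell(1+\lambda)\Gamma(\lambda)^2<1,\tag{16}$$

then $\|x(k)-\mathbf 1x^*\|=O(\lambda^k)$.

**Proof:** Multiply $b$, $m$ and all $\mu_i$ by a common factor smaller than one, chosen so that $mb=1-\lambda$. The hypotheses of Lemma 3.4 then hold.

Take $\omega_k=\lambda^{-k}$, close the run at $K$, and put $U=\|\breve u\|_{\omega,K}$ and $W=\|\breve w\|_{\omega,K}$. By Lemma 3.2(i),

$$\|\breve x\|_{\omega,K}\le\Gamma(\lambda)U+c_1,\qquad\|\breve h\|_{\omega,K}\le\Gamma(\lambda)W+c_2,$$

with $c_1,c_2$ independent of $K$. Multiply (11) by $\lambda^{-2k}$, sum over $0\le k\le K$, and apply the Cauchy–Schwarz inequality. The lower bound on $V_{K+1}$ in Lemma 3.4 then gives

$$\frac m4\lambda^{-2K}\|\bar q(K+1)\|^2+\Big[\frac{U^2}a-2\Gamma(\lambda)UW+\frac{W^2}{(1+\lambda)\ell}\Big]-c_2U-c_1W\le V_0 .$$

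The last condition in (16) says that the quadratic form in brackets is positive definite. Hence $U$, $W$ and $\lambda^{-K}\|\bar q(K+1)\|$ are bounded uniformly in $K$. So is $\lambda^{-K}\|\breve x(K)\|_K\le\Gamma(\lambda)U+c_1$. Since $\sigma>0$, the claim follows. ∎

We next show that these theorems cannot be improved. For $0<\rho<1$ and $c>0$, let $r_\rho(c)$ be the unique root $r>\rho$ of

$$(r-\rho)^2=c\rho^2(1+r).\tag{17}$$

**Theorem 4.3:** Let $N\ge3$, $0<\rho<1$, $0<\sigma\le1$ and $L>0$, and put $\ell=L/\sigma$. There are positive column stochastic matrices $A(k)$, with $\inf_{i,k}s_i(k)=\sigma$ and $\rho_1\le\rho$, for which the following hold.

(i) Suppose that agents 1 and 2 use the same constant step-size $\alpha>0$. There are scalar quadratics with $f_i''=L$ and an initial point such that, whatever step-sizes the other agents use,

$$|x_1(k)-x^*|\ge c_0\,r_\rho(\alpha\ell)^k\qquad(k\ge1)$$

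for some $c_0>0$.

(ii) Suppose that all step-sizes are constant and $(\alpha_1+\alpha_2)\ell\rho^2>(1-\rho)^2$. There are scalar quadratics with $0<f_i''\le L$ and an initial point for which the iterates are unbounded.

**Proof:** Let $P$ be the permutation matrix exchanging agents 1 and 2, and let $v=(1,-1,0,\dots,0)^T$. Put $s^*_1=s^*_2=\sigma$ and $s_i^*=(N-2\sigma)/(N-2)$ for $i\ge3$. Define

$$A(0)=\frac1N(s^*-\rho\sigma\mathbf 1)\mathbf 1^T+\rho\sigma P,\qquad A(k)=\frac{1-\rho}Ns^*\mathbf 1^T+\rho P\quad(k\ge1).$$

These matrices are positive and column stochastic, and $s(k)=s^*$ for $k\ge1$. On vectors of mean zero, $R(0)$ acts as $\rho\sigma S(1)^{-1}P$, and $R(k)$ acts as $\rho P$ for $k\ge1$. Therefore $\rho_1\le\rho$, each $R(k)$ is invertible, and $R(k)v=-\rho v$ for all $k$.

(i) Take $f_i(x)=\frac L2x^2-v_ix$ and $x(0)=0$, so that $x^*=0$. By induction, $x(k)=(-1)^kX_kv$ and $h(k)=(-1)^{k+1}Y_kv$, where $X_0=0$, $Y_0=1$ and

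$$X_{k+1}=\rho(X_k+\alpha Y_k),\qquad Y_{k+1}=\rho\Big(Y_k+\frac L{s_1(k)}(X_{k+1}+X_k)\Big).$$

Both $X_1$ and $Y_1$ are positive. From time 1 on, the pair is multiplied at each step by the positive matrix

$$\begin{pmatrix}\rho&\rho\alpha\\ \rho(1+\rho)\ell&\rho+\rho^2\alpha\ell\end{pmatrix}.$$

Its characteristic equation is (17) with $c=\alpha\ell$. Comparison with its positive Perron eigenvector proves the bound.

(ii) Choose $L'\le L$ close to $L$ such that $(\alpha_1+\alpha_2)L'\rho^2>\sigma(1-\rho)^2$ and $\alpha_iL'\ne1$ for all $i$. Take $f_i''=L'$. The recursion for $(x,h)$ is then linear and homogeneous.

Write $R=R(1)$ and $H=L'S(1)^{-1}$. For real $z\le-1$, define

$$\Lambda(z)=(zI-R)^{-1}R,\qquad T(z)=(1-z)H^{1/2}\Lambda(z)D\Lambda(z)H^{1/2}.$$

The matrices $R$, $H$ and $D$ are self-adjoint for $\langle\cdot,\cdot\rangle_1$, and hence so is $T(z)$. The Rayleigh quotient of $T(-1)$ at $v$ is

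$$\frac{(\alpha_1+\alpha_2)L'\rho^2}{\sigma(1-\rho)^2}>1,$$

while $T(z)\to0$ as $z\to-\infty$. By continuity, there are $z<-1$ and $\xi\ne0$ with $T(z)\xi=\xi$.

Set $x(1)=H^{-1/2}\xi$ and $h(1)=(z-1)\Lambda(z)Hx(1)$. Then $x(1)=-\Lambda(z)Dh(1)$. It follows that $z^{k-1}(x(1),h(1))$ solves the recursion for $k\ge1$, and its first component is unbounded.

It remains to reach this state from time 0. If the first step maps $(x,h)$ to zero, then $x=Dh$ and $h=L'x$, which forces $x=h=0$. The first step is therefore invertible. Finally, any required $h(0)$ equals $\nabla F(x(0))$ for a suitable choice of the linear terms of the $f_i$. ∎

The rate of a run is $\limsup_k\|x(k)-\mathbf 1x^*\|^{1/k}$. The worst-case rate $\lambda^*$ of a class is the supremum of this quantity over all its networks, objectives, step-sizes and initial points.

**Corollary 4.4:** Let $0<b\le a$, and allow all step-sizes $\alpha_i(k)\in[b,a]$.

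(i) Fix $0<\mu\le\ell$ and $\tau\ge1/2$, and consider all instances satisfying Assumptions 2.1, 2.2 and (6). Every run converges to $\mathbf 1x^*$ if and only if

$$a<\frac1{2\ell\tau^2}.\tag{18}$$

In that case, with $\theta=2a\ell\tau^2$,

$$\frac1{22}\min\Big\{\mu b,\frac{1-\theta}\tau\Big\}\le1-\lambda^*\le\min\Big\{\mu b,\frac{1-\theta}\tau\Big\}.$$

(ii) Fix $0<m\le\ell$ and $0<\rho<1$, and consider all instances satisfying Assumptions 2.1–2.3 with $L_i\le\ell s_i(k)$ and $\rho_1\le\rho$. If $a\ell<\min\{2,(1-\rho)^2/(2\rho^2)\}$, then

$$\lambda^*=\max\{1-mb,\ a\ell-1,\ r_\rho(a\ell)\}<1.\tag{19}$$

Otherwise some run fails to converge to $\mathbf 1x^*$.

**Proof:** The function $(r-\rho)^2/(1+r)$ increases for $r\ge\rho$. Hence $r_\rho(a\ell)<1$ exactly when $2a\ell\rho^2<(1-\rho)^2$.

We also use the following instance. Take a doubly stochastic network, $f_i(x)=\frac c2x^2$, $x(0)=\mathbf 1$ and a common step-size $\alpha$. Then

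$$x(k)=(1-c\alpha)^k\mathbf 1.\tag{20}$$

(i) Theorem 4.1 proves sufficiency. It also gives the lower bound on $1-\lambda^*$, since $\bar\alpha(k)\ge b$ and $1-e^{-t}\ge t/1.1$ for $0\le t\le0.1$. Necessity follows from Theorem 4.3(i) with $\sigma=1$, $\rho=\tau/(1+\tau)$ and $\alpha=a$.

Suppose now that $\theta<1$. For the same example, write $r=r_\rho(a\ell)$ and $t=(r-\rho)/(1-\rho)$. Then $0<t\le r<1$ and $t^2=\theta(1+r)/2\ge\theta t$. Thus $t\ge\theta$, and

$$1-\lambda^*\le1-r=(1-\rho)(1-t)\le\frac{1-\theta}\tau .$$

Instance (20) with $c=\mu$ and $\alpha=b$ gives $1-\lambda^*\le\mu b$.

(ii) For $\lambda>\rho$ we have $\Gamma(\lambda)\le\rho/(\lambda-\rho)$. Hence every $\lambda<1$ exceeding the maximum in (19) satisfies (16), which proves the upper bound.

The three lower bounds come from (20) with $(c,\alpha)=(m,b)$, from (20) with $(c,\alpha)=(\ell,a)$, and from Theorem 4.3(i) with $\sigma=1$ and $\alpha=a$. If the condition on $a\ell$ fails, one of the last two instances does not converge. ∎

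**Remark 4.2:** The three extremal instances in (19) can all be run with a common constant step-size on a fixed symmetric network. For that setting, the three terms already appear in the stability conditions of [11], and the importance of negative eigenvalues was observed in [15]. The new content of (19) is the upper bound. For given $m$, $\ell$ and $\rho$, switching directed links and arbitrarily varying local step-sizes produce nothing worse than these instances.

## V. NUMERICAL EXAMPLE

The threshold is also attained with the out-degree weights of [1]. On the complete bipartite graph with $d\ge2$ agents on each side, these weights give a symmetric matrix with eigenvalues $1$, $1/(d+1)$ and $-\rho$, where $\rho=(d-1)/(d+1)$. Thus $\sigma=1$ and $\Gamma(1)=(d-1)/2$.

The computation in Theorem 4.3(i) applies with a common step-size and with $v$ equal to $1$ on one side and $-1$ on the other. On this particular graph, the exact threshold is therefore $2/((d-1)^2\hat L)$, and (19) is the exact worst-case rate.

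Take $d=3$, $L_i=1$ and $\mu_i=1/2$, so that $\rho=1/2$ and the threshold is $1/2$. The following values are computed from (17) and (19), not from simulation.

| $[b,a]$ | $a/b$ | $1-mb$ | $r_\rho(a\ell)$ | Worst-case rate |
|---|---|---|---|---|
| $[0.3,\ 0.3]$ | 1 | 0.85 | 0.875 | 0.875 |
| $[0.25,\ 0.3]$ | 1.2 | 0.875 | 0.875 | 0.875 |
| $[0.02,\ 0.2]$ | 10 | 0.99 | 0.8 | 0.99 |
| $[0.5,\ 0.5]$ | 1 | 0.75 | 1 | convergence can fail |

In the second row, the agents may choose new step-sizes independently at every iteration without changing the worst-case rate of the first row.

## VI. CONCLUSIONS AND FUTURE WORK

Push-DIGing needs no restriction on the ratio of the agents' step-sizes. Its exact worst-case threshold on time-varying directed graphs is $1/(2\ell\tau^2)$, and for strongly convex local functions its exact worst-case rate is (19).

Two questions remain open. First, a nonzero constant step-size vector is safe when its largest entry is below the threshold, and by Theorem 4.3(ii) it is unsafe when the mean of its two largest entries is above it. We have not classified all the vectors between these cases. Second, a particular network may tolerate larger step-sizes than the worst network with the same $\ell$ and $\tau$, and an exact threshold for each individual network would be of interest.

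## APPENDIX

**Proof of Lemma 3.1:** Any $B$ consecutive times contain $N-1$ complete blocks. Because of the self-loops, the set of agents reached from a given agent never shrinks, and it grows during each block until it contains every agent. All positive weights are at least $1/N$. Hence every entry of $\Pi=A(k+B-1)\cdots A(k)$ is at least $N^{-B}$.

Put $\beta=N^{1-B}<1$. Then $s_i(k)\ge\beta$ for $k\ge B$, while $s_i(k)\ge N^{-k}\ge\beta$ for $k<B$.

Write $\Pi=\frac\beta N\mathbf 1\mathbf 1^T+(1-\beta)\Pi'$ with $\Pi'$ column stochastic. If $z$ has mean zero at time $k$, then $\Pi S(k)z=(1-\beta)\Pi'S(k)z$. The Cauchy–Schwarz inequality and the bound $(1-\beta)(\Pi's(k))_i\le s_i(k+B)$ give

$$\frac{\|(\Pi S(k)z)_i\|^2}{s_i(k+B)}\le(1-\beta)\sum_j\Pi'_{ij}s_j(k)\|z_j\|^2 .$$

Summing over $i$ shows that $\rho_B^2\le1-\beta$. Therefore $\Gamma(1)\le B/(1-\rho_B)\le2B/\beta$. ∎

**Proof of Lemma 3.3:** Let $\hat x=\frac12(\bar x(k)+\bar x(k+1))$, so that $\zeta=x(k)-\mathbf 1\hat x$. The affine function $M_k$ has slope $\bar h(k)$. Hence

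$$\Psi_k=M_k(\hat x)+\tfrac12\langle\bar h(k),\bar u\rangle,\qquad\Psi_{k+1}=M_{k+1}(\hat x)-\tfrac12\langle\bar h(k+1),\bar u\rangle.\tag{21}$$

Apply (2), with strong convexity parameter zero, to $f_i$ at $x=x_i(k)$ and $y=x_i(k+1)$. The gradient increment is $s_i(k)w_i$, and $L_i\le\ell s_i(k)$. Averaging over $i$ gives

$$M_{k+1}(\hat x)-M_k(\hat x)\le-\frac{\|w\|_k^2}{2\ell}-\langle w,\zeta\rangle_k\le-\frac{\|w\|_k^2}{4\ell}+\ell\|\zeta\|_k^2 .$$

Next, $e_i=h_i-g$ and $\alpha_i\|h_i\|^2\ge\|u_i\|^2/a$. Therefore

$$\langle g,\bar u\rangle=\frac1{2N}\sum_is_i\alpha_i\big(\|g\|^2+\|h_i\|^2-\|e_i\|^2\big)\ge\frac{\bar\alpha}2\|g\|^2+\frac{\|u\|_k^2}{2a}-\frac a2\|e\|_k^2 .$$

By (21), $\Psi_{k+1}-\Psi_k=M_{k+1}(\hat x)-M_k(\hat x)-\langle g,\bar u\rangle$. The last two bounds now prove (9).

For (10), let $M=\frac12(M_k+M_{k+1})$. This is an affine minorant of $f-f^*$ with slope $g$. By smoothness, its gap $\delta=f(\hat x)-f^*-M(\hat x)$ satisfies

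$$\begin{aligned}\delta&\le\frac\ell4\Big(\|x(k)-\mathbf 1\hat x\|_k^2+\|x(k+1)-\mathbf 1\hat x\|_{k+1}^2\Big)\\&=\frac\ell4\Big(\|\breve x(k)\|_k^2+\|\breve x(k+1)\|_{k+1}^2+\frac12\|\bar u\|^2\Big).\end{aligned}$$

Let $d=\|\hat x-x^*\|$. Evaluating $M$ at the midpoint of $\hat x$ and $x^*$ and using strong convexity of $f$, we find

$$M(\hat x)-\frac12\|g\|d\le f\Big(\frac{\hat x+x^*}2\Big)-f^*\le\frac12\big(M(\hat x)+\delta\big)-\frac\mu8d^2 .$$

Thus $M(\hat x)\le\delta+\|g\|d-\frac\mu4d^2\le\delta+\|g\|^2/\mu$. Finally, (21) gives

$$\Psi_k+\Psi_{k+1}=2M(\hat x)-\frac12\langle\bar w,\bar u\rangle\le2M(\hat x)+\frac\ell4\|\bar u\|^2+\frac{\|w\|_k^2}{4\ell}.$$

Substituting the bounds on $M(\hat x)$ and $\delta$ proves (10). ∎

**Proof of Lemma 3.4:** A superscript $+$ denotes time $k+1$.

*(i) One agent.* Write $Z=(q_i,\gamma_i)$ and $E=E_{\mu_i,L_i}$. Two applications of (2) give

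$$\Phi_i^+-\Phi_i\ge\langle q_i,\gamma_i^+-\gamma_i\rangle+E(Z^+-Z),\qquad\Phi_i^+\ge E(Z^+).$$

We add these with weights $\lambda^2$ and $1-\lambda^2$, as in the weighted off-by-one constraint of [16]. Every quadratic form satisfies

$$\lambda^2E(Z^+-Z)+(1-\lambda^2)E(Z^+)=\lambda E(Z^+-\lambda Z)+(1-\lambda)\big(E(Z^+)+\lambda^2E(Z)\big),$$

and (1) gives $E(Z^+-\lambda Z)\ge\|\gamma_i^+-\lambda\gamma_i\|^2/(2L_i)$.

Put $\varphi=S(k)^{-1}\gamma(k)$. Since $\sum_i\nabla f_i(x^*)=0$, we have $\bar\varphi=\bar h$. Averaging over the agents and dividing by $\lambda^2$, we obtain

$$\lambda^{-2}\Theta_{k+1}-\Theta_k\ge\langle q,w\rangle_k+\frac{\|w+(1-\lambda)\varphi\|_k^2}{2\lambda\ell}+\frac{2(1-\lambda)}N\sum_iE_i .\tag{22}$$

*(ii) Means and deviations.* Monotonicity of (1) gives $E_i\ge E_{ms_i,\ell s_i}(q_i,\gamma_i)=s_iE_{m,\ell}(q_i,\varphi_i)$. Splitting this quadratic form into its mean and deviation parts yields

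$$\frac1N\sum_iE_i\ge E_{m,\ell}(\bar q,\bar h)+\frac{\|\breve\varphi\|_k^2}{2\ell}.\tag{23}$$

By (3),

$$\frac{\|\breve w+(1-\lambda)\breve\varphi\|_k^2}{2\lambda\ell}+\frac{(1-\lambda)\|\breve\varphi\|_k^2}{\ell}\ge\frac{\|\breve w\|_k^2}{(1+\lambda)\ell}.$$

Define

$$d_1=\bar h-m\bar q,\qquad d_2=\bar u-b\bar h,\qquad\delta_h=\bar h^+-\lambda\bar h,\qquad\delta_q=\bar q^+-\lambda\bar q .$$

Since $1-\lambda=mb$, relation (8) gives $\delta_q=-(bd_1+d_2)$ and $\delta_h=\bar w+mb\bar h$. The first expression in (1) then gives

$$\langle\bar q,\bar w\rangle+2mb\,E_{m,\ell}(\bar q,\bar h)=\langle\bar q,\delta_h\rangle-b\langle\bar h,d_1\rangle+\frac{b\ell}{\ell-m}\|d_1\|^2 .$$

As $\breve q=\breve x$, inequality (22) now implies

$$\begin{aligned}\lambda^{-2}\Theta_{k+1}-\Theta_k\ge{}&\langle\breve x,\breve w\rangle_k+\frac{\|\breve w\|_k^2}{(1+\lambda)\ell}\\&+\langle\bar q,\delta_h\rangle-b\langle\bar h,d_1\rangle+\frac{b\ell\|d_1\|^2}{\ell-m}+\frac{\|\delta_h\|^2}{2\lambda\ell}.\end{aligned}\tag{24}$$

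*(iii) The step-sizes.* Since $\alpha_i\in[b,a]$, we have $\langle u-bh,u-ah\rangle_k\le0$. Divide by $a-b$ and split into means and deviations:

$$0\ge\frac{\|d_2\|^2}{a-b}-\langle\bar h,d_2\rangle+\frac{\|\breve u-a\breve h\|_k^2}{a-b}+\langle\breve h,\breve u-a\breve h\rangle_k .$$

Replacing $a-b$ by $a$ in the third term gives

$$0\ge\frac{\|d_2\|^2}{a-b}-\langle\bar h,d_2\rangle+\frac{\|\breve u\|_k^2}a-\langle\breve u,\breve h\rangle_k .\tag{25}$$

By (3) and $a\ell-mb\le2\lambda$,

$$\frac{b\ell\|d_1\|^2}{\ell-m}+\frac{\|d_2\|^2}{a-b}\ge\frac{\ell\|\delta_q\|^2}{a\ell-mb}\ge\frac{\ell\|\delta_q\|^2}{2\lambda}.$$

Add (24) and (25), and use $\ell\|\delta_q\|^2+\|\delta_h\|^2/\ell\ge2\langle\delta_q,\delta_h\rangle$. This gives

$$\begin{aligned}\lambda^{-2}\Theta_{k+1}-\Theta_k&\ge Q_k+\langle\bar q,\delta_h\rangle+\langle\delta_q,\bar h\rangle+\lambda^{-1}\langle\delta_q,\delta_h\rangle\\&=Q_k+\lambda^{-1}\langle\bar q^+,\bar h^+\rangle-\lambda\langle\bar q,\bar h\rangle,\end{aligned}$$

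which is (11).

*(iv) The value at consensus.* Suppose that $\breve x(k)=0$. Then

$$V_k=f(\bar x)-f^*-(1-\lambda)\langle\bar q,\bar h\rangle+\frac{1-\lambda}N\sum_iE_i .$$

Inequality (2) with $y=x^*$ gives $f(\bar x)-f^*\ge\frac1N\sum_iE_i$. Using (23) and then minimizing over $d_1$, we get

$$V_k\ge\frac{\lambda m}2\|\bar q\|^2-(1-\lambda)\langle\bar q,d_1\rangle+\frac{(2-\lambda)\|d_1\|^2}{2(\ell-m)}\ge\frac{m-(1-\lambda)^2\ell}{2(2-\lambda)}\|\bar q\|^2 .$$

Finally, $(1-\lambda)^2\ell=m(1-\lambda)b\ell\le m(1-\lambda^2)$. Hence $V_k\ge\frac14m\lambda^2\|\bar q\|^2$. ∎
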